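\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\qedfill}{\hfill\ensuremath{\triangleleft}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathscr{L}}
\newcommand{\Sc}{\mathscr{S}}
\newcommand{\Gl}{\mathrm{GL}}
\newcommand{\cl}{\mathrm{cl}_\oplus}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\Ut}{\tilde{U}}
\newcommand{\Vt}{\tilde{V}}
\newcommand{\Wt}{\tilde{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{Short Proofs for the Clustering Number and the Equivalence of
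Decompositions of Matrix Multiplication Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berger, Absil, De~Lathauwer, Jungers and Van~Barel gave an algorithm that decides whether two real polyadic decompositions of a matrix multiplication tensor are equivalent, provided one of the factor matrices has clustering number one.
It rests on their theorem expressing the dimension of the solution space of $MA=A\,\diag(\xi)$ through the clustering number of $A$.
We prove this theorem, for every matrix $A$, in a few lines from the independence of eigenspaces.
We then give a short and self-contained derivation of the equivalence test, in which the three factor matrices are treated alike and the assumption on clustering numbers is not needed.
For a fixed order of the rank-$1$ terms, the test takes polynomially many exact operations on real numbers; logarithms and exponentials are among these operations only when the assumption fails.
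The search over the orders of the terms is unchanged, and its worst-case bound remains factorial.
\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}

Seven multiplications suffice to form the product of two $2\times2$ matrices, and the recursive use of this fact beats the cubic cost of the schoolbook method \cite{Str69}.
Schemes of this kind correspond to polyadic decompositions of matrix multiplication tensors.
These tensors have many symmetries, so a newly computed decomposition may be a known one in disguise.
For $2\times2$ matrices and seven terms this is always so, by a theorem of de~Groote \cite{deG78b}.
For $3\times3$ matrices and $23$ terms, there are many decompositions inequivalent to Laderman's \cite{Lad76,JohMcL86,HeuKau21}.

Several tools are available to compare decompositions.
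Invariants such as the ranks of the factors can certify inequivalence, but do not decide the question \cite{OhKim13}.
Over finite fields, there is an equivalence test by Heule, Kauers and Seidl \cite{HeuKau21} and a normal form by Kauers and Moosbauer \cite{KauMoo22}.
Over the reals, Berger et al.~\cite{BerAbs22} gave a test based on the \emph{clustering number} $\cl(A)$ of a matrix $A$.
The central theorem of their analysis \cite[Theorem~4.3]{BerAbs22}\footnote{Statement numbers for \cite{BerAbs22} refer to its arXiv text.} states that, if $A$ is an $m\times n$ matrix of rank $\rho$ with $Z$ zero columns, then the solutions $(M,\xi)$ of $MA=A\,\diag(\xi)$ form a space of dimension
\[
\cl(A)+(m-1)(m-\rho)+Z .
\]
Their test requires one of the three factor matrices to have clustering number one.

Our first aim is a simpler proof of this formula (Theorem~\ref{thm-cluster}).
The original proof builds a graph from a basis of columns, compares its components with the clustering number and with the solution space, and then removes the hypotheses of full rank and of nonzero columns in two further steps.
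A shorter route is available from coding theory, where the admissible vectors $\xi$ are known as the stabilizer of the row space of $A$.
There one shows that the stabilizer is an algebra, classifies the subalgebras of $\Rb^n$, and decomposes the row space accordingly; see Randriambololona \cite[Section~2]{Ran15} and Mirandola and Z\'emor \cite[Lemmas~2.7 and~2.10]{MirZem15}.
Our proof needs neither the graph nor the algebra.
The nonzero columns of $A$ are eigenvectors of $M$, so a cluster of columns carrying two eigenvalues could be split further.
This is the classical argument showing that a matrix which fixes the points of a projective frame is scalar.
Applied to a partition of the columns with as many blocks as possible, it handles all matrices at once.

Our second aim is to derive the equivalence test itself as directly as possible.
We show that two decompositions, with their terms in a given order, are equivalent exactly when their three pairs of factor matrices are linearly related up to column scalings with product one (Theorem~\ref{thm-criterion}).
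It then suffices to apply Theorem~\ref{thm-cluster} to each pair and to match the scalings (Theorem~\ref{thm-algo}).
No Kronecker structure has to be tested, and no assumption is made on clustering numbers or on the linear independence of the terms.

The criterion comes from the known description of the symmetries of matrix multiplication, which goes back to de~Groote \cite{deG78a}.
Burichenko \cite[Proposition~13]{Bur22} proves the rectangular case from the classification of linear maps that preserve rank one.
We include a short direct proof, adapted from \v{S}emrl's proof \cite{Sem06} that the automorphisms of a full matrix algebra are inner.
For a single pair of matrices, recovering the column scaling is a known problem in code equivalence; see \cite{BiaMic26,Maz26} for solutions based on echelon forms and connectivity.

Section~\ref{sec-preli} fixes the notation and gives a short proof of the other theorem of \cite{BerAbs22}, on spanning subfamilies of factors.
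Section~\ref{sec-invar} establishes the criterion.
Section~\ref{sec-equiv} contains the proof of the dimension formula, which can be read independently of the rest, and then the algorithm.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec-preli}

\subsection{Polyadic decompositions}

Let $\Phi_{m,p,n}$ be the bilinear map that sends $A\in\Rb^{m\times p}$ and $B\in\Rb^{p\times n}$ to $AB$.
An \emph{$F$-term polyadic decomposition} ($F$-PD) of $\Phi_{m,p,n}$ is a list $\Dc=(U_r,V_r,W_r)_{r=1}^F$ of nonzero matrices $U_r\in\Rb^{p\times m}$, $V_r\in\Rb^{n\times p}$, $W_r\in\Rb^{m\times n}$ such that
\begin{equation}\label{eq-pd}
AB=\sum_{r=1}^F \trace(U_rA)\,\trace(V_rB)\,W_r\qquad\text{for all $A$ and $B$}.
\end{equation}
Its \emph{factor matrices} $\Ut\in\Rb^{pm\times F}$, $\Vt\in\Rb^{np\times F}$ and $\Wt\in\Rb^{mn\times F}$ have the vectorizations of $U_r$, $V_r$ and $W_r$ as their $r$th columns.
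Primes mark the corresponding objects of a second decomposition $\Dc'$.

\subsection{Rank of the factor matrices}

The next statement is \cite[Theorem~4.4]{BerAbs22}.
We prove it by the substitution argument that is standard in bilinear complexity \cite{BurCla97}.

\begin{proposition}\label{pro-span}
In an $F$-PD of $\Phi_{m,p,n}$, if $I\subseteq\{1,\ldots,F\}$ and $|I|\geq F-n+1$, then the matrices $U_r$, $r\in I$, span $\Rb^{p\times m}$.
\end{proposition}

\begin{proof}
Otherwise some $A\neq0$ satisfies $\trace(U_rA)=0$ for all $r\in I$.
By \eqref{eq-pd}, all products $AB$ then lie in the span of at most $n-1$ matrices $W_r$.
But if $Ax\neq0$, the products $A(xy^\top)$, $y\in\Rb^n$, form a space of dimension $n$.
\end{proof}

Multiplying \eqref{eq-pd} by $C\in\Rb^{n\times m}$ and taking traces gives a cyclically symmetric identity for $\trace(ABC)$.
Hence the proposition also holds for the $V_r$ and the $W_r$, with the bounds $F-m+1$ and $F-p+1$.
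In particular, all three factor matrices have full row rank.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Invariance transformations and a linear criterion}\label{sec-invar}

Following \cite{BerAbs22}, two $F$-PDs $\Dc$ and $\Dc'$ of $\Phi_{m,p,n}$ are called \emph{(scaling+trace)-equivalent} if there are $P\in\Gl(m)$, $Q\in\Gl(p)$, $R\in\Gl(n)$ and $\lambda,\mu,\nu\in\Rb^F$ such that, for all $r$, we have $\lambda_r\mu_r\nu_r=1$ and
\begin{equation}\label{eq-equiv}
\lambda_rU'_r=Q^{-1}U_rP,\qquad \mu_rV'_r=R^{-1}V_rQ,\qquad \nu_rW'_r=P^{-1}W_rR .
\end{equation}
They are \emph{equivalent} if this holds after a permutation of the terms of $\Dc$.

The conditions \eqref{eq-equiv} are nonlinear in $P,Q,R$.
We will see that the right-hand sides may be replaced by arbitrary linear functions of $U_r$, $V_r$ and $W_r$, because of the following known fact \cite{deG78a,Bur22}.

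\begin{lemma}\label{lem-iso}
Let $\alpha$, $\beta$, $\gamma$ be invertible linear maps of $\Rb^{m\times p}$, $\Rb^{p\times n}$, $\Rb^{m\times n}$, respectively, with $\alpha(A)\beta(B)=\gamma(AB)$ for all $A,B$.
Then there are invertible matrices $P,Q,R$ such that
\[
\alpha(A)=PAQ^{-1},\qquad \beta(B)=QBR^{-1},\qquad \gamma(C)=PCR^{-1}.
\]
\end{lemma}

\begin{proof}
Let $d\in\Rb^m$ and $e\in\Rb^n$ be the first standard basis vectors.
Choose a standard basis vector $v\in\Rb^n$ with $\gamma(de^\top)v\neq0$, and define $P\neq0$ and $Q$ by
\[
Px=\gamma(xe^\top)v\quad(x\in\Rb^m),\qquad Qz=\beta(ze^\top)v\quad(z\in\Rb^p).
\]
The hypothesis with $B=ze^\top$, applied to $v$, reads $\alpha(A)Qz=PAz$.
If $Qz=0$, then $PAz=0$ for all $A$, which forces $z=0$.
So $Q$ is invertible and $\alpha(A)=PAQ^{-1}$.
As $\alpha$ is onto, $P$ is invertible too.

The hypothesis now reads $AQ^{-1}\beta(B)=P^{-1}\gamma(AB)$.
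Define $T\in\Rb^{n\times n}$ by $w^\top T=d^\top P^{-1}\gamma(dw^\top)$ for $w\in\Rb^n$.
Taking $A=dy^\top$ and multiplying on the left by $d^\top$ gives $y^\top Q^{-1}\beta(B)=y^\top BT$ for all $y\in\Rb^p$, that is, $\beta(B)=QBT$.
As $\beta$ is onto, $T$ is invertible; put $R=T^{-1}$.
Finally, $\gamma(AB)=PABR^{-1}$, and the products $AB$ span $\Rb^{m\times n}$.
\end{proof}

\begin{theorem}\label{thm-criterion}
Two $F$-PDs $\Dc$ and $\Dc'$ of $\Phi_{m,p,n}$ are (scaling+trace)-equivalent if and only if there are matrices $X_U,X_V,X_W$ and vectors $\lambda,\mu,\nu\in\Rb^F$, with $\lambda_r\mu_r\nu_r=1$ for all $r$, such that
\begin{equation}\label{eq-linear}
X_U\Ut=\Ut'\diag(\lambda),\qquad X_V\Vt=\Vt'\diag(\mu),\qquad X_W\Wt=\Wt'\diag(\nu).
\end{equation}
In that case \eqref{eq-equiv} holds with the same $\lambda,\mu,\nu$.
\end{theorem}

\begin{proof}
Vectorizing \eqref{eq-equiv} gives \eqref{eq-linear}.
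Conversely, assume \eqref{eq-linear} and regard $X_U,X_V,X_W$ as linear maps of matrix spaces.
They are invertible, because the right-hand sides of \eqref{eq-linear} have full row rank.
Let $\alpha$ and $\beta$ be the adjoints of $X_U$ and $X_V$, defined by
\[
\trace(U\alpha(A))=\trace(X_U(U)A),\qquad \trace(V\beta(B))=\trace(X_V(V)B).
\]
Using \eqref{eq-pd} first for $\Dc$ and then for $\Dc'$, we get
\[
X_W\big(\alpha(A)\beta(B)\big)=\sum_{r=1}^F\lambda_r\mu_r\nu_r\,\trace(U'_rA)\,\trace(V'_rB)\,W'_r=AB .
\]
Lemma~\ref{lem-iso} with $\gamma=X_W^{-1}$ yields $X_U(U)=Q^{-1}UP$, $X_V(V)=R^{-1}VQ$ and $X_W(W)=P^{-1}WR$.
Thus \eqref{eq-linear} is \eqref{eq-equiv}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deciding equivalence}\label{sec-equiv}

It remains to solve \eqref{eq-linear}.
We begin with a single equation having the same matrix on both sides, which is the subject of the main theorem.

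\subsection{The clustering number and the dimension formula}\label{subsec-cluster}

Let $A$ be any $m\times n$ matrix, with columns $a_1,\ldots,a_n$.
Subspaces are \emph{independent} if their sum is direct.
A \emph{cover} of $A$ is a family of independent nonzero subspaces of $\Rb^m$ whose union contains every column.
The \emph{clustering number} $\cl(A)$ is the largest size of a cover \cite{BerAbs22}.

By a \emph{splitting} of $A$ we mean a partition of $\{j:a_j\neq0\}$ into nonempty blocks such that the subspaces spanned by the columns of the different blocks are independent.
We fix a splitting with the largest number of blocks and call these blocks the \emph{clusters} of $A$.
We consider the system
\begin{equation}\label{eq-cluster}
MA=A\,\diag(\xi),\qquad\text{that is,}\qquad Ma_j=\xi_ja_j\quad(1\leq j\leq n),
\end{equation}
in the unknowns $M\in\Rb^{m\times m}$ and $\xi\in\Rb^n$.

\begin{theorem}\label{thm-cluster}
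Let $A$ be an $m\times n$ matrix of rank $\rho$ with $Z$ zero columns.
\begin{enumerate}
\item[(i)] $A$ has $\cl(A)-(m-\rho)$ clusters.
\item[(ii)] For a given $\xi$, \eqref{eq-cluster} has a solution $M$ if and only if $\xi$ is constant on each cluster.
\item[(iii)] The space $\Sc$ of solutions $(M,\xi)$ of \eqref{eq-cluster} satisfies
\[
\dim(\Sc)=\cl(A)+(m-1)(m-\rho)+Z .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_1,\ldots,E_c$ be the spans of the clusters, so that the column space of $A$ is $E=E_1\oplus\cdots\oplus E_c$.

(i) Adding $m-\rho$ lines to the $E_i$ gives a cover.
In any cover, the members containing a nonzero column define a splitting, so there are at most $c$ of them.
The sum of the other members meets $E$ only in $0$, so there are at most $m-\rho$ of those.
Hence $\cl(A)=c+m-\rho$.

(ii) If $\xi$ is constant on each cluster, let $M$ act on each $E_i$ as the corresponding scalar and extend it linearly to $\Rb^m$.
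Conversely, let $(M,\xi)$ be a solution and subdivide each cluster according to the value of $\xi_j$.
The parts of one cluster span subspaces of distinct eigenspaces of $M$, and these are independent.
So we obtain a splitting again.
By the maximality of $c$, no cluster was subdivided.

(iii) By (ii), the projection $(M,\xi)\mapsto\xi$ maps $\Sc$ onto a space of dimension $c+Z$.
Its kernel consists of the pairs $(M,0)$ with $MA=0$ and has dimension $m(m-\rho)$.
Add these dimensions and use (i).
\end{proof}

\begin{remark}
Part (iii) is \cite[Theorem~4.3]{BerAbs22}.
Part (ii) shows in addition that the clusters do not depend on the largest splitting chosen.
The proof is valid over any field.~\qedfill
\end{remark}

\subsection{Finding the scaling and trace transformations}

Let $A$ and $A'$ be $m\times n$ matrices with full row rank and no zero columns, and put
\[
\Lc(A,A')=\{\xi\in\Rb^n:\ MA=A'\diag(\xi)\text{ for some }M\}.
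\]
If the columns of $K$ form a basis of $\ker A$, then $\Lc(A,A')$ is the solution space of the linear system $A'\diag(\xi)K=0$.
The \emph{reduced basis} of a subspace of $\Rb^n$ is its unique basis in reduced row echelon form.

\begin{lemma}\label{lem-coset}
If $\Lc(A,A')$ contains a vector with no zero entry, then the supports of the vectors of its reduced basis are the clusters of $A$.
In particular, they partition $\{1,\ldots,n\}$ and there are $\cl(A)$ of them.
\end{lemma}

\begin{proof}
Let $M_0A=A'\diag(\xi^0)$, where $\xi^0$ has no zero entry.
The right-hand side has rank $m$, so $M_0$ is invertible.
Hence $MA=A'\diag(\xi)$ is equivalent to $M_0^{-1}MA=A\,\diag(\xi_1/\xi^0_1,\ldots,\xi_n/\xi^0_n)$.
By Theorem~\ref{thm-cluster}, the restrictions of $\xi^0$ to the $\cl(A)$ clusters, extended by zero, form a basis of $\Lc(A,A')$.
Their supports are disjoint, so rescaling and sorting them gives the reduced basis.
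\end{proof}

This leads to the following procedure, whose input is a pair of $F$-PDs $\Dc$ and $\Dc'$ of $\Phi_{m,p,n}$.

\begin{algorithm}\label{algo}\mbox{}
\begin{enumerate}
\item Compute the reduced bases of $\Lc(\Ut,\Ut')$, $\Lc(\Vt,\Vt')$ and $\Lc(\Wt,\Wt')$.
Reject unless, for each basis, the supports partition $\{1,\ldots,F\}$.
Let $\lambda^0,\mu^0,\nu^0$ be the sums of the vectors of the three bases.
Let $i(r),j(r),k(r)$ be the indices of the basis vectors whose supports contain $r$.
\item Find real numbers $x_i,y_j,z_k$, one for each basis vector, such that
\begin{equation}\label{eq-monomial}
x_{i(r)}\,y_{j(r)}\,z_{k(r)}=\delta_r:=(\lambda^0_r\mu^0_r\nu^0_r)^{-1}\qquad(1\leq r\leq F).
\end{equation}
Reject if there are none.
\item Set $\lambda_r=\lambda^0_rx_{i(r)}$, $\mu_r=\mu^0_ry_{j(r)}$ and $\nu_r=\nu^0_rz_{k(r)}$.
Solve \eqref{eq-linear} for $X_U,X_V,X_W$, and read off $P,Q,R$ from the proofs of Theorem~\ref{thm-criterion} and Lemma~\ref{lem-iso}.
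\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm-algo}
For any two $F$-PDs of $\Phi_{m,p,n}$, Algorithm~\ref{algo} returns a solution of \eqref{eq-equiv} if they are (scaling+trace)-equivalent, and rejects otherwise.
It can be run with $\BigO(NF^3)$ exact arithmetic operations and comparisons, where $N=\max\{mp,pn,nm\}$, and $\BigO(F)$ logarithms and exponentials.
The latter are not needed if one of $\Ut,\Vt,\Wt$ has clustering number one.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm-criterion}, we must decide whether the three spaces of Step~1 contain vectors $\lambda,\mu,\nu$ with $\lambda_r\mu_r\nu_r=1$ for all $r$.
Such vectors have no zero entry, so a rejection in Step~1 is correct by Lemma~\ref{lem-coset}.
If Step~1 is passed, the formulas of Step~3 parametrize the three spaces, and the product condition becomes \eqref{eq-monomial}.
This proves correctness.

For the cost, note that $N\leq F$ because the factor matrices have full row rank.
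Step~1 solves three linear systems with at most $NF$ equations in $F$ unknowns, in $\BigO(NF^3)$ operations.
Step~3 costs $\BigO(N^2F)$.
In Step~2, all unknowns must be nonzero.
Taking logarithms of absolute values, and taking signs, turns \eqref{eq-monomial} into two separate linear systems, one over $\Rb$ and one over $\mathbb{Z}/2\mathbb{Z}$.
Each has $F$ equations and at most $3F$ unknowns, and is solved in $\BigO(F^3)$ operations.

If, say, $\cl(\Ut)=1$, there is a single unknown $x_1$, which can be absorbed into the $y_j$.
Then \eqref{eq-monomial} reads $y_{j(r)}z_{k(r)}=\delta_r$.
Regard these equations as the edges of a bipartite graph on the unknowns.
In each component, we may multiply the $y_j$ and divide the $z_k$ by a common factor, so we may set one unknown to $1$.
The others follow by divisions along a spanning tree, and it remains to check the other edges.
\end{proof}

\begin{remark}
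The case where one clustering number equals one is the setting of \cite[Assumption~4.1]{BerAbs22}, and the bound given there for this stage is $\BigO(N^3F^3)$.
That assumption fails, for instance, for the schoolbook decomposition when $m,p,n\geq2$: its factors are matrix units, so its clustering numbers are $mp$, $pn$ and $nm$.~\qedfill
\end{remark}

\begin{example}
Step~2 cannot be omitted.
For $m=p=n=1$, compare the decompositions $ab=t\,ab+(1-t)\,ab$ and $ab=s\,ab+(1-s)\,ab$, where $s,t\notin\{0,1\}$ and the coefficients are placed in the third factor.
The spaces of Step~1 are spanned by $(1,1)$, $(1,1)$ and $\big(t/s,(1-t)/(1-s)\big)$, so this step is always passed.
However, \eqref{eq-monomial} is solvable only when $s=t$.~\qedfill
\end{example}

\subsection{Finding the permutation}

Running Algorithm~\ref{algo} for every permutation of the terms of $\Dc$ decides equivalence.
The pruning of \cite[Section~4.3]{BerAbs22} can be kept as it is; we recall why.
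Put $M_r=W_rV_rU_r$ and $M'_r=W'_rV'_rU'_r$.
If \eqref{eq-equiv} holds after a permutation $\sigma$, multiplying its three equations gives
\[
M'_r=P^{-1}M_{\sigma(r)}P\qquad(1\leq r\leq F).
\]
Now build $\sigma(1),\sigma(2),\ldots$ by depth-first search.
At depth $\ell$, choose any coefficients $t_1,\ldots,t_\ell$, and abandon the branch if $\sum_{r\leq\ell}t_rM_{\sigma(r)}$ and $\sum_{r\leq\ell}t_rM'_r$ have different characteristic polynomials.
No valid permutation is abandoned, and every complete permutation that is reached is tested by Algorithm~\ref{algo}.
The search therefore decides the equivalence of any two $F$-PDs of $\Phi_{m,p,n}$, and returns the transformations when they exist, after at most $F!$ calls to Algorithm~\ref{algo}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

The dimension formula of Berger et al.\ follows, for all matrices at once, from the independence of eigenspaces and the maximality of a splitting.
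Combined with a direct description of the symmetries of matrix multiplication, it yields an equivalence test that applies to all real decompositions, whatever their clustering numbers.

Our statements concern exact arithmetic.
We have not studied the effect of rounding errors, and we have not improved the worst-case bound for the search over permutations.

\begin{thebibliography}{99}

\bibitem{BerAbs22}
G.~O.~Berger, P.-A.~Absil, L.~De~Lathauwer, R.~M.~Jungers, M.~Van~Barel,
Equivalent polyadic decompositions of matrix multiplication tensors,
J.~Comput.\ Appl.\ Math.\ 406 (2022) 113941; arXiv:1902.03950.

\bibitem{BiaMic26}
J.-F.~Biasse, G.~Micheli, B.~Prada, P.~Waitkevich,
A search-to-decision reduction for the linear code equivalence problem,
arXiv:2609.31517 (2026).

\bibitem{BurCla97}
P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi,
Algebraic Complexity Theory, Springer, 1997.

\bibitem{Bur22}
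V.~P.~Burichenko,
The isotropy group of the matrix multiplication tensor,
arXiv:2210.16565 (2022).

\bibitem{deG78a}
H.~F.~de~Groote,
On varieties of optimal algorithms for the computation of bilinear mappings~I. The isotropy group of a bilinear mapping,
Theoret.\ Comput.\ Sci.\ 7 (1978) 1--24.

\bibitem{deG78b}
H.~F.~de~Groote,
On varieties of optimal algorithms for the computation of bilinear mappings~II. Optimal algorithms for $2\times2$-matrix multiplication,
Theoret.\ Comput.\ Sci.\ 7 (1978) 127--148.

\bibitem{HeuKau21}
M.~J.~H.~Heule, M.~Kauers, M.~Seidl,
New ways to multiply $3\times3$-matrices,
J.~Symbolic Comput.\ 104 (2021) 899--916.

\bibitem{JohMcL86}
R.~W.~Johnson, A.~M.~McLoughlin,
Noncommutative bilinear algorithms for $3\times3$ matrix multiplication,
SIAM J.~Comput.\ 15 (1986) 595--603.

\bibitem{KauMoo22}
M.~Kauers, J.~Moosbauer,
A normal form for matrix multiplication schemes,
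arXiv:2206.00550 (2022).

\bibitem{Lad76}
J.~D.~Laderman,
A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications,
Bull.\ Amer.\ Math.\ Soc.\ 82 (1976) 126--128.

\bibitem{Maz26}
A.~Mazumder,
Search-to-decision reductions for the linear and general code equivalence problems,
arXiv:2608.10967 (2026).

\bibitem{MirZem15}
D.~Mirandola, G.~Z\'emor,
Critical pairs for the product Singleton bound,
arXiv:1501.06419 (2015).

\bibitem{OhKim13}
J.~Oh, J.~Kim, B.-R.~Moon,
On the inequivalence of bilinear algorithms for $3\times3$ matrix multiplication,
Inform.\ Process.\ Lett.\ 113 (2013) 640--645.

\bibitem{Ran15}
H.~Randriambololona,
On products and powers of linear codes under componentwise multiplication,
arXiv:1312.0022 (2013).

\bibitem{Sem06}
P.~\v{S}emrl,
Maps on matrix spaces,
Linear Algebra Appl.\ 413 (2006) 364--393.

\bibitem{Str69}
V.~Strassen,
Gaussian elimination is not optimal,
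Numer.\ Math.\ 13 (1969) 354--356.

\end{thebibliography}

\end{document}
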